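# A LARGE-DIMENSIONAL LIMIT FOR t-SNE: HUBS, STARS AND THE OPTIMAL PICTURE OF A GAUSSIAN MIXTURE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

t-SNE is mostly run on noisy high-dimensional data, with a perplexity that does not grow with the sample. We determine what its cost function draws in this situation. For a $k$-class Gaussian mixture with $n,p\to\infty$, throughout the window of separations in which the classes emerge, we prove that all embeddings within $o(1)$ of the optimal cost share a two-level structure. Locally, the data break into $n^{2/3+o(1)}$ stars, each centred on a point of atypically small noise. Globally, the stars fill a region of size $n^{1/3+o(1)}$, and the class densities approach the minimizers of an explicit energy, which does not depend on the perplexity. We also obtain the optimal cost to leading order.

The limiting picture is connected and is divided into one territory per class. Its confusion matrix is exactly that of the one-nearest-neighbour rule. This rigidity depends on the row normalization of the affinities: under matrix normalization, nearly optimal embeddings can show any picture.

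**Index Terms**— t-SNE, high dimension, Gaussian mixtures, hubness, variational limit

## 1. INTRODUCTION

t-SNE [2], a descendant of SNE [1], represents $n$ vectors of $\mathbb R^p$ in the plane by minimizing a non-convex cost. Users then read clusters, gaps and sizes off the plot. Suppose that the input is a mixture of a few Gaussians in large dimension, and that the perplexity is set to a usual value such as 30. Which plot is optimal, and how many points does it put in the wrong place?

Séjourné, Couillet and Comon [3] initiated a large $n,p$ study of symmetric SNE. For noiseless mixtures they compared two normalizations of the affinities and found a bias due to class sizes. They left open the case of noisy data, the case of t-SNE, and the interpretation of the resulting plots. For well-separated clusters, guarantees exist for the optimum of SNE [4] and for the early iterations of t-SNE [5, 6, 7]. In fixed dimension, limits of optimal embeddings are known when the perplexity is proportional to $n$ [8]. With sparser affinities the embeddings expand [9], and the continuum energy derived in [10] has no minimizer for data of dimension above two, because microstructure forms. Random regular graphs are studied through a mean-field approximation in [11]. Spherical data with a fixed bandwidth are shown to collapse in [12].

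To our knowledge, no published result identifies the optimal picture of a noisy mixture at fixed perplexity. The cost is then that of a sparse random graph, whose fluctuations an optimizer can exploit. We get around this through *hubness*, the known tendency of a few high-dimensional points to be the neighbours of many [13, 14]. Almost all edges end in a set of $o(n)$ hubs, so a law of large numbers holds simultaneously for all placements of the hubs. Microstructure does form, but it can be cut out of one embedding and transplanted into another. This isolates the macroscopic problem.

Our results are the following:

- we identify the local structure, the size, the cost and the limiting class densities of all nearly optimal embeddings (Theorem 1);
- we show that the limit has no gap between classes, and we compute its confusion matrix in closed form (Theorem 2);
- we show that no such limit theorem holds under the other normalization considered in [3] (Proposition 1).

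Section 2 sets out the algorithm and the model. Section 3 states and proves the results.

## 2. PROBLEM FORMULATION

### 2.1. The t-SNE algorithm

Fix a perplexity $K>1$. Given $x_1,\dots,x_n\in\mathbb R^p$, let $p_{j|i}\propto\exp(-\theta_i\|x_i-x_j\|^2)$, $j\ne i$, be the probability vector of entropy $\log K$. For $Y=(Y_1,\dots,Y_n)\in(\mathbb R^2)^n$ and $i\neq j$, set
$$P_{ij}=\frac{p_{j|i}+p_{i|j}}{2n},\qquad Q_{ij}=\frac{(1+\|Y_i-Y_j\|^2)^{-1}}{Z(Y)},\qquad \mathcal C(Y)=\sum_{i\ne j}P_{ij}\log\frac{P_{ij}}{Q_{ij}},$$
where $Z(Y)$ makes $Q$ sum to one. This is the standard cost of [2]. Its normalization of $P$ is called RMNS in [3]. A sequence of embeddings is *nearly optimal* if $\mathcal C(Y)-\inf\mathcal C\to0$ in probability.

Let $j_m(i)$ be the $m$-th nearest neighbour of $x_i$, and let $w_{im}=p_{j_m(i)|i}$. These weights decrease in $m$, so
$$w_{i1}\ge 1/K,\qquad w_{im}\le 1/m,\qquad \sum_m w_{im}\log m\le\log K. \tag{1}$$

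### 2.2. The large dimensional setting

The data are $x_i=\mu_{a_i}+\sigma_{a_i}\xi_i$. The labels $a_i\in\{1,\dots,k\}$ have fixed probabilities $c_a>0$, the $\xi_i$ are $\mathcal N(0,I_p)$, and all are independent. Write $L=\log n$. We assume $p\ge n^\kappa$ for some $\kappa>0$, which includes the proportional regime of [3]. We also assume that
$$\sqrt{\frac{L}{3p}}\,\|\mu_a-\mu_b\|^2\to D_{ab}\in[0,\infty),\qquad \sqrt{\frac{pL}{3}}\,(\sigma_a^2-1)\to V_a\in\mathbb R. \tag{2}$$
Below, $C$ and $\gamma$ denote large and small positive constants that may change from line to line.

## 3. MAIN RESULTS

The model enters the limit through
$$T_{ab}=\frac{c_be^{-D_{ab}-V_b}}{\sum_{b'}c_{b'}e^{-D_{ab'}-V_{b'}}},\qquad \bar c_b=\sum_ac_aT_{ab},\qquad B_{bb'}=\sum_ac_aT_{ab}T_{ab'}>0.$$
A *profile* is a tuple $f=(f_1,\dots,f_k)$ of probability densities in $L^2(\mathbb R^2)$. Here $f_b$ describes the hubs of class $b$. The density of class $a$ is $g_a=\sum_bT_{ab}f_b$, and the total density is $g=\sum_ac_ag_a=\sum_b\bar c_bf_b$. With $\Lambda(\phi,\phi')=\iint\log\|y-y'\|^2\phi(y)\phi'(y')\,dy\,dy'$, define
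$$\mathcal I(f)=\sum_ac_a\Lambda(g_a,g_a)=\sum_{b,b'}B_{bb'}\Lambda(f_b,f_{b'}),\qquad \mathcal E(f)=\mathcal I(f)+\log\|g\|_2^2 .$$
The energy $\mathcal E$ takes values in $(-\infty,\infty]$ and is invariant under isometries and dilations. Its second term also appears in [10].

Finally, let $\Gamma_1<\Gamma_2<\cdots$ be a unit Poisson process on $(0,\infty)$. Let $W_m\propto\Gamma_m^{-\tau}$ be the probability vector whose random exponent $\tau>1$ gives it entropy $\log K$. Put $\omega=\mathbb EW_1\in[1/K,1)$.

### 3.1. The limiting picture

**Theorem 1 (Large dimensional limit of t-SNE).** *The energy $\mathcal E$ has minimizers. For every nearly optimal sequence $Y$, the following hold in probability.*

*(i) $\mathcal C(Y)/\log n\to1-2\omega/3$.*

*(ii) For all but $o(n)$ indices $i$, we have $\|Y_i-Y_{j_1(i)}\|\le n^{o(1)}$, and $j_1(i)$ belongs to a common set of $n^{2/3+o(1)}$ points.*

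*(iii) Define $R_n^2=2\pi n^2L/(3(1-\omega)Z(Y))$. Then $R_n=n^{1/3+o(1)}$. For suitable $t_n\in\mathbb R^2$, the bounded-Lipschitz distance from*
$$\frac1n\sum_i\delta_{(a_i,\,(Y_i-t_n)/R_n)}$$
*to the set $\{\sum_ac_a\delta_a\otimes g_a:\ f\text{ minimizes }\mathcal E,\ \|g\|_2=1\}$ tends to zero.*

The cost is of order $\log n$, whereas the picture affects it only at order one. We therefore compare embeddings with the same local structure, so that the large terms cancel. The proof occupies Sections 3.2–3.4.

### 3.2. The neighbour graph

**Lemma 1.** *Properties (P1) and (P2) hold with probability tending to one, and (P3) holds in probability.*

*(P1) For each $\varepsilon\in(0,1/12]$ there are $\gamma>0$ and disjoint sets $H_\varepsilon,I_\varepsilon$ with $|H_\varepsilon|\le n^{2/3+\varepsilon}$ and $|I_\varepsilon|\ge n-n^{1-\gamma}$. The first $n^\gamma$ neighbours of each $i\in I_\varepsilon$ lie in $H_\varepsilon$, and no point occurs in more than $n^{1/3+\varepsilon}$ of these lists.*

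*(P2) There is $\gamma_0>0$ such that, for every $2\le M\le n^{\gamma_0}$ and every partition of $\{1,\dots,n\}$, one can mark at most $CM^3$ blocks so that at most $Cn/M$ indices have two of their first $M$ neighbours in the same unmarked block.*

*(P3) There are data-dependent probability vectors $\eta_b$, carried by class $b$, such that for fixed $M,r$ and bounded continuous $\varphi$, uniformly over all colourings $\chi:\{1,\dots,n\}\to\{1,\dots,r\}$,*
$$\frac1n\sum_i\varphi\big(a_i,(w_{im},\chi(j_m(i)))_{m\le M}\big)-\mathbb E\,\varphi\big(a,(W_m,\chi(J_m))_{m\le M}\big)\to0 .$$
*In the expectation the data are fixed, $a$ has law $c$, the $J_m$ are i.i.d. with law $\sum_bT_{ab}\eta_b$ given $a$, and $W$ is independent of these.*

*Proof.* **Scores.** Put $\psi_j=(p-\|\xi_j\|^2)/(2\sqrt p)$ and, when $a_i=a$,
$$s_{ij}=\frac{p+\|x_i-\mu_a\|^2-\|x_i-x_j\|^2}{2\sqrt p}=\frac{\sigma_a\,\xi_i^T(x_j-\mu_a)}{\sqrt p}+\frac{p-\|x_j-\mu_a\|^2}{2\sqrt p}.$$
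The neighbours of $i$ are ordered by decreasing score.

Let $\bar\Phi$ be the standard normal tail. By Cramér's theorem [15, Ch. VIII], a standardized sum of $p$ i.i.d. variables with an exponential moment has tail $(1+o(1))\bar\Phi(t)$, uniformly for $0\le t=o(p^{1/6})$. So at levels $O(\sqrt L)$, the variable $\psi_j$ has the tail of $\mathcal N(0,1/2)$, and its sum with an independent standard normal has the tail of $\mathcal N(0,3/2)$. Define
$$n\bar\Phi(u\sqrt{2/3})=1,\qquad\beta=2u/3,\qquad q_j=\bar\Phi(u-\psi_j).$$
Then $u\sim\sqrt{3L}$ and $n\mathbb Eq_j\to1$.

Given $a_i=a$ and the other points, the scores $s_j=s_{ij}$ are jointly Gaussian. Call their law $\mathbb P_a$. By (2) and Bernstein's inequality, outside an event of superpolynomially small probability,
$$\mathbb E_as_j=\psi_j-\frac{D_{aa_j}+V_{a_j}+o(1)}{\beta},\qquad \mathrm{Cov}_a(s_j,s_{j'})=1_{j=j'}+O(n^{-\gamma}), \tag{3}$$
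uniformly in $j,j'$. In particular,
$$\mathbb P(s_{ij}>t)\le C\bar\Phi(t\sqrt{2/3})\quad\text{for }t\le 3\sqrt L. \tag{4}$$
For a fixed number of distinct indices and levels $t_j=O(\sqrt L)$, comparing Gaussian densities on a cube of side $L$ gives
$$\mathbb P_a(s_j>t_j\text{ for all these }j)=(1+O(n^{-\gamma}))\prod_j\mathbb P_a(s_j>t_j). \tag{5}$$

Let $H=\{j:\psi_j>\sqrt L/2\}$, so that $|H|=n^{3/4+o(1)}$. Let $\mathcal F$ be generated by the labels, the set $H$ and $(\xi_j)_{j\in H}$. Given $\mathcal F$, the rows $(s_{ij})_{j\in H}$, $i\notin H$, are independent. Each has law within $n^{-1/4+o(1)}$ of $\mathbb P_{a_i}$ in total variation.

**(P1).** Let $H_\varepsilon=\{j:|\psi_j/\sqrt L-1/\sqrt3|\le\varepsilon/3\}\subset H$. Its size is at most $n^{2/3+\varepsilon}$ with high probability. Put $\zeta=\varepsilon^2/100$ and $u'=u-\zeta\sqrt L$. Slice according to $x=\psi_j/\sqrt L$ and use
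$$x^2+\tfrac12(\sqrt3-x)^2=1+\tfrac32(x-1/\sqrt3)^2 .$$
This shows that $\sum_{j\notin H_\varepsilon}q_j$ and $\#\{j\notin H_\varepsilon:s_{ij}>u'\}$ both have expectation at most $n^{-\varepsilon^2/10}$. Since $q_j\le n^{-1/2}$ on $H_\varepsilon$, Chebyshev's inequality gives
$$\sum_{j\in H_\varepsilon,\ a_j=b}q_j\to c_b. \tag{6}$$

For $j\in H_\varepsilon$ we have $u'-\psi_j\ge1.1\sqrt L$, and
$$\gamma n^{1.1\zeta}q_j\le\mathbb P_a(s_j>u')\le n^{-2/3+\varepsilon/2}.$$
Let $I_\varepsilon$ consist of the $i\notin H$ that have at least $n^\zeta$ scores above $u'$, all of them in $H_\varepsilon$. By the lower bound, (5), (6) and Chebyshev's inequality, a row fails with polynomially small probability. Markov's inequality then bounds the number of failures. Given $(a_j,x_j)$, the $s_{ij}$ are independent in $i$. The upper bound, a binomial tail estimate and a union bound over $j$ give the bound $n^{1/3+\varepsilon}$.

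**(P2).** By (P1), for small $\gamma_0$ we may ignore the rows in $H$ and compute neighbours within $H$. Choose $t_a=O(\sqrt L)$ with $\sum_{j\in H}\mathbb P_a(s_j>t_a)=2M$. Mark a block if its contribution to this sum exceeds $M^{-2}$ for some $a$. At most $2kM^3$ blocks are marked.

By (5) and Chebyshev's inequality, fewer than $M$ scores exceed $t_a$ with probability at most $C/M$. Two scores in one unmarked block exceed $t_a$ with probability at most $2\cdot M^{-2}\cdot2M$. By Hoeffding's inequality given $\mathcal F$, the claim for one partition fails with probability at most $e^{-n/M^2}$. There are only $\exp(n^{3/4+o(1)})$ partitions of $H$, so a union bound applies when $\gamma_0<1/8$.

**(P3).** Take $\eta_b(j)\propto q_j1\{j\in H,\ a_j=b\}$. On $H_\varepsilon$ we have $u-\psi_j=\beta(1+O(\varepsilon))$, and $\varepsilon$ is arbitrary. So (3) and (6) give, for fixed $x$, each colour $l$, and uniformly in $\chi$,
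$$\sum_{j\in H,\ \chi(j)=l}\mathbb P_a\big(\beta(s_j-u)>x\big)=e^{-x}\sum_bc_be^{-D_{ab}-V_b}\,\eta_b(\chi=l)+o(1).$$
Each summand on the left is uniformly $o(1)$. By (5), all factorial moments of the marked process $\{(\beta(s_j-u),\chi(j))\}_{j\in H}$ are asymptotically those of the Poisson process with this intensity. Hence its largest points $X_1>X_2>\cdots$ converge in finite-dimensional law to a constant minus $\log\Gamma_m$. Their marks are asymptotically independent of them and distributed as the $\chi(J_m)$. By (P1), the same holds without the restriction to $H$.

Next consider the weights $w_{im}\propto e^{\tau_iX_m}$ of a given row. By (4) and the log-concavity of $\bar\Phi$,
$$\mathbb E\,\#\{m:X_m>-x\}\le Ce^{(1+o(1))x}\quad\text{uniformly in }x\ge0.$$
So for each $t>1$, the sum $\sum_{m>M'}e^{tX_m}$ tends to zero in probability as $n$ and then $M'$ tend to infinity. The convex functions $t\mapsto\log\sum_me^{tX_m}$ and their derivatives therefore converge in law on $(1,\infty)$, jointly with the $X_m$. The limiting entropy decreases strictly from $\infty$ to $0$ on this interval. Thus $\tau_i\to\tau$ and $w_{im}\to W_m$ in law, again jointly.

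Let $w'_{im}$ be the weights calibrated on the first $M'>K$ neighbours only. They are continuous functions of $X_1,\dots,X_{M'}$. By the above, $\mathbb E|w_{im}-w'_{im}|\to0$ in the same double limit. It therefore suffices to prove (P3) with $w'$ in place of $w$ and with neighbours computed in $H$. The summands with $i\notin H$ are then independent given $\mathcal F$, and we have identified their means. Hoeffding's inequality and a union bound over the $r^{|H|}=e^{o(n)}$ colourings finish the proof. □

Every subsequence has a further subsequence along which Lemma 1 and near-optimality hold almost surely, for all rational $\varepsilon$ and a countable dense family of $\varphi$. We fix such a realization, so the data are deterministic in the rest of the proof.

By (1), $\sum_{m>M}w_{im}\log m\le\log K+\sum_{m\le M}w_{im}\log w_{im}$. Hence (P3) also gives
$$\lim_{M\to\infty}\limsup_n\frac1n\sum_i\sum_{m>M}w_{im}\log m=0. \tag{7}$$

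### 3.3. Assembling an embedding from stars

For $y\in(\mathbb R^2)^n$ and $\delta>0$, put $\rho_{ij}=\delta^2+\|y_i-y_j\|^2$ and $r_{im}=\rho_{i,j_m(i)}$. Define
$$F(y,\delta)=\frac1n\sum_{i,m}w_{im}\log r_{im}+\log S,\qquad S=\frac1{n^2L}\sum_{i\ne j}\frac1{\rho_{ij}}.$$
Then
$$\mathcal C(y/\delta)=F(y,\delta)+\log(n^2L)+\sum_{i\ne j} P_{ij}\log P_{ij}, \tag{8}$$
and the entropy of $P$ lies between $\log(nK)$ and $\log(2nK)$.

Fix $\varepsilon_0=1/(12K)$ and an integer $m_0$ with $\log K/\log m_0\le\varepsilon_0$. For a given $\varepsilon\le1/12$, a *star system* $\Sigma$ consists of:

- a number $\delta\in[n^{-1/2},n^{-1/4}]$ and a set $A\subset I_\varepsilon$;
- for each $i\in A$, a rank $m(i)\le m_0$ and an offset $v_i\in\mathbb R^2$.

We require that $\max_i\|v_i\|\to0$, and that all but $o(n)$ indices lie in $A$ and have $m(i)=1$. The *centre* of $i$ is $h(i)=j_{m(i)}(i)$. The internal attraction and repulsion of $\Sigma$ are
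$$\mathcal A(\Sigma)=\frac1n\sum_{i\in A}w_{i,m(i)}\log(\delta^2+\|v_i\|^2)-\frac{L}{3K}\,\frac{|I_\varepsilon\setminus A|}{n},$$
$$S(\Sigma)=\frac1{n^2L}\sum_{\substack{i\ne i'\in A\\h(i)=h(i')}}\frac1{\delta^2+\|v_i-v_{i'}\|^2}.$$
We shall use that, if $v$ is uniform in a disc of radius $r$, then for every $v'$,
$$\mathbb E\,(\delta^2+\|v-v'\|^2)^{-1}\le r^{-2}\log(1+r^2/\delta^2). \tag{9}$$

**Lemma 2.** *For every sequence of star systems and every compactly supported profile $f$,*
$$\inf F\le\mathcal A(\Sigma)+(1-\omega)\mathcal I(f)+\log\Big(S(\Sigma)+\frac{\pi\log\delta^{-2}}{L}\|g\|_2^2\Big)+o(1).$$

*Proof.* Treat each $j\notin I_\varepsilon$ as a centre and draw $y_j$ independently from $f_{a_j}$. For $i\in I_\varepsilon\setminus A$, set $m(i)=1$ and draw $v_i$ uniformly in the disc of radius $n^{-1/4}$. Put $y_i=y_{h(i)}+v_i$ for all $i\in I_\varepsilon$.

For distinct centres of classes $b,b'$, the difference $y_j-y_{j'}$ has a continuous compactly supported density, equal to $\langle f_b,f_{b'}\rangle$ at the origin. So, uniformly over shifts $v=o(1)$, the variable $\rho=\delta^2+\|y_j-y_{j'}+v\|^2$ satisfies
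$$\mathbb E\log\rho=\Lambda(f_b,f_{b'})+o(1),\qquad\mathbb E\rho^{-1}=\pi\log\delta^{-2}\,\big(\langle f_b,f_{b'}\rangle+o(1)\big).$$

Consider the attraction. The edges from points to their centres contribute at most $\mathcal A(\Sigma)$, since $w_{i1}\log(2n^{-1/2})\le-L/(3K)$. Now apply (P3), colouring by class. In rows of $I_\varepsilon$ with $m(i)=1$, the ranks $2,\dots,M$ contribute $\mathcal I(f)\sum_{m=2}^M\mathbb EW_m+o(1)$ in expectation. All remaining edges have $\log\rho\le C$, and their total weight vanishes as $n$ and then $M$ tend to infinity.

Consider the repulsion. A fraction $\bar c_b+o(1)$ of the points have a centre of class $b$. So pairs in different stars contribute at most $\pi L^{-1}\log\delta^{-2}\|g\|_2^2+o(1)$ to $\mathbb ES$. Within stars, pairs from $A$ contribute $S(\Sigma)$, and pairs containing the centre contribute at most $2n\delta^{-2}/(n^2L)=o(1)$. There are at most $n^{4/3+\varepsilon}$ other pairs within stars, and by (9) they contribute $O(n^{\varepsilon-1/6})$.

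The lemma follows from $\inf F\le\mathbb EF$ and $\mathbb E\log S\le\log\mathbb ES$. □

Taking $A=I_\varepsilon$, $m(i)=1$, $v_i=0$ and $\delta^2=n^{-2/3+\varepsilon}$ gives $S(\Sigma)\le1$. As $\varepsilon$ is arbitrary,
$$\inf F\le-(2\omega/3-o(1))L. \tag{10}$$

### 3.4. Proof of Theorem 1

Let $Y$ be nearly optimal. Put $\delta^2=Z(Y)/(n^2L)$ and $y=\delta Y$, so that $S=1$. Since $F\ge\log\delta^2$, (10) gives $\delta^2\le n^{-1/(2K)}$. Since $\rho_{ij}^{-1}\le n^2L$, the quantities $\ell_{im}=\log_+(1/r_{im})$ are at most $3L$.

For an index set $J$, put $G_J(s)=\frac s\pi\sum_{i,j\in J}e^{-s\|y_i-y_j\|^2}$. The Fourier transform of $\frac s\pi e^{-s\|y\|^2}$ is $e^{-\|\cdot\|^2/(4s)}$, so $G_J$ is nondecreasing. Let $\mathcal P\subset J^2$ contain the diagonal. From $\rho^{-1}=\int_0^\infty e^{-s\rho}ds$ we get, for $0<s_0<s_1$,
$$\sum_{(i,j)\in J^2\setminus\mathcal P}\rho_{ij}^{-1}\ \ge\ \pi e^{-s_1\delta^2}G_J(s_0)\log\frac{s_1}{s_0}-s_1|\mathcal P|. \tag{11}$$

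**Step 1: a row gains from at most one short edge.** Apply (11) to all indices, with $\mathcal P$ the diagonal, $s_0=n^{\varepsilon_0}$ and $s_1=n^{1/(2K)}$. It gives $G(s)\le Cn^2$ for $s\le n^{\varepsilon_0}$.

Let $\gamma_1=\min(\gamma_0,\varepsilon_0/6)$ and $2\le M\le n^{\gamma_1}$. Call $i$ *$M$-bad* if two of its first $M$ neighbours are drawn within $M^{-3}$ of $y_i$. The three points then share a cell in one of four shifted square grids of mesh $6M^{-3}$. In each grid, the squared cell counts sum to at most $CM^{-6}G(M^6)\le Cn^2M^{-6}$. By Cauchy–Schwarz, the $CM^3$ cells marked by (P2) contain at most $CnM^{-3/2}$ points. Hence at most $Cn/M$ rows are $M$-bad.

Let $M_i$ be the largest power of two $M\le n^{\gamma_1}$ for which $i$ is $M$-bad, and let $M_i=1$ if there is none. Then
$$\#\{i:M_i\ge M\}\le Cn/M. \tag{12}$$

Call $i$ *attached* if $\ell_{im}\ge\varepsilon_0L$ for some $m\le m_0$, and let $m(i)$ be the least such rank. For attached rows we claim that
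$$\ell_{im}\le C\log(2M_im)\qquad\text{for all }m\ne m(i). \tag{13}$$
Let $M$ be the least power of two exceeding $\max(M_i,m,m_0)$. If $M>n^{\gamma_1}$, then (13) follows from $\ell_{im}\le3L$. Otherwise $i$ is not $M$-bad, and its neighbour of rank $m(i)$ is within $n^{-\varepsilon_0/2}\le M^{-3}$ of $y_i$. So its neighbour of rank $m$ is farther than $M^{-3}$, and $\ell_{im}\le6\log M$. This proves (13).

For unattached rows, (1) gives $\sum_mw_{im}\ell_{im}\le\varepsilon_0L+3\varepsilon_0L=L/(3K)$.

Let $A_\varepsilon$ be the set of attached rows in $I_\varepsilon$. Let $\Sigma_\varepsilon$ consist of $\delta$, $A_\varepsilon$, the ranks $m(i)$ and the offsets $v_i=y_i-y_{h(i)}$. Steps 2 and 3 will show that it is a star system. Rows outside $I_\varepsilon$ contribute at least $-3Ln^{-\gamma}$ to $F$, so
$$F\ge\mathcal A(\Sigma_\varepsilon)+\mathcal L_\varepsilon-o(1),\qquad\mathcal L_\varepsilon=\frac1n\sum_{i\in A_\varepsilon}\sum_{m\ne m(i)}w_{im}\log r_{im}. \tag{14}$$
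By (1), (12) and (13), the negative terms of $\mathcal L_\varepsilon$ sum to at least $-C$, with $C$ independent of $\varepsilon$.

**Step 2: points follow their nearest neighbour.** Suppose that $N$ rows of $A_\varepsilon$ have $\ell_{i,m(i)}>(2/3+2\varepsilon)L$. Two of them with the same centre satisfy $\rho_{ii'}\le4n^{-2/3-2\varepsilon}$. Thus
$$n^2L\ge\tfrac14n^{2/3+2\varepsilon}\big(N^2/|H_\varepsilon|-N\big),$$
which forces $N=o(n)$.

Put $e_i=w_{i,m(i)}\min(\ell_{i,m(i)}/L,\,2/3)$ for attached rows, and $e_i=1/(3K)$ otherwise. As $\varepsilon$ is arbitrary, (14) gives $-F/L\le\frac1n\sum_ie_i+o(1)$. But $e_i\le\frac23w_{i1}$ for every $i$, and $\frac1n\sum_iw_{i1}\to\omega$. Comparison with (10) yields
$$F/L\to-2\omega/3,\qquad\frac1n\sum_i\big|\tfrac23w_{i1}-e_i\big|\to0 .$$
The first limit and (8) prove (i). In the second, each unattached row contributes at least $1/(3K)$ to the sum. Moreover, by (P3), the empirical law of $w_{i1}-w_{i2}$ converges to a law with no atom at zero. Hence all but $o(n)$ rows are attached, with
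$$m(i)=1,\qquad r_{i1}=n^{-2/3+o(1)}. \tag{15}$$
In particular $\delta\le n^{-1/3+o(1)}$.

**Step 3: the scale.** Suppose that $\delta\le n^{-1/3-\alpha}$ along a subsequence, for some $\alpha\in(0,1/12)$. Take $\varepsilon<\alpha/2$. For $i\in A_\varepsilon$, let $N_i$ be the number of points of $A_\varepsilon$ with centre $h(i)$. Set
$$\Xi=\frac1n\sum_{i\in A_\varepsilon}w_{i,m(i)}\log\frac{N_i}n-\frac L{3K}\,\frac{|I_\varepsilon\setminus A_\varepsilon|}n .$$

For $t\in[n^{-\alpha/2},1]$, we count the $i\in A_\varepsilon$ with $r_{i,m(i)}\le tN_i/n$. Say that a star of size $N$ contains $q$ such points. Stars with $N<n^{1/3-\alpha}$ or $q<n^{\alpha/2}$ account for at most $n^{1-\alpha/2}$ of them.

In any other star, the $q$ points lie in a disc of radius $s_0^{-1/2}$, where $s_0=n/(tN)$. Apply (11) to them, with $\mathcal P$ the diagonal and $s_1=n^{\alpha/2}s_0\le\delta^{-2}$. Their pairs contribute at least $\gamma\alpha Lq^2n/(tN)$ to $\sum\rho_{ij}^{-1}=n^2L$. Summing over these stars gives $\sum q^2/N\le Ctn/\alpha$, and Cauchy–Schwarz gives $\sum q\le Cn\sqrt{t/\alpha}$.

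Integrate this count against $dt/t$, using $\ell_{im}\le3L$ for the range $t<n^{-\alpha/2}$. We obtain
$$\frac1n\sum_{i\in A_\varepsilon}\log_+\frac{N_i}{n\,r_{i,m(i)}}\le\frac C{\sqrt\alpha}+o(1).$$
By (14), $F\ge\Xi-C/\sqrt\alpha-o(1)$, with $C$ independent of $\varepsilon$.

We now build tighter stars with the same members. Take $\delta'^2=n^{-2/3-3\varepsilon}$, and draw independent offsets uniformly in discs of radius $(\varepsilon N_i/n)^{1/2}$. By (9) and $N_i\le n^{1/3+\varepsilon}$,
$$\mathbb ES(\Sigma')\le\frac{\log(1+n^{4\varepsilon})}{\varepsilon L}\le5 .$$
Fix offsets with $S(\Sigma')\le5$. All but $n^{1-\varepsilon}$ points of $A_\varepsilon$ have $N_i\ge n^{1/3-2\varepsilon}$, and hence $\delta'^2\le\varepsilon N_i/n$. Therefore $\mathcal A(\Sigma')\le\Xi+\omega\log(2\varepsilon)+o(1)$. Lemma 2, with any fixed compactly supported profile, gives
$$\inf F\le\Xi+\omega\log(2\varepsilon)+C+o(1),$$
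again with $C$ independent of $\varepsilon$. For small $\varepsilon$ this contradicts near-optimality.

So $\delta=n^{-1/3+o(1)}$. Together with (15) and (P1), this proves (ii) and the estimate of $R_n$.

**Step 4: transplanting the stars.** Fix $\varepsilon=1/12$ and drop it from the notation. We now know that $\Sigma$ is a star system. Write $S(\Sigma)=1-z_n$, where $z_n\in[0,1]$. In (14) and Lemma 2 the term $\mathcal A(\Sigma)$ cancels. So for every compactly supported profile $f'$,
$$\mathcal L\le(1-\omega)\mathcal I(f')+\log\Big(1-z_n+\frac{2\pi}3\|g'\|_2^2\Big)+o(1). \tag{16}$$

*Compactness.* By (16), the positive terms of $\mathcal L$ have a bounded sum. Since $W_2>0$, it follows from (P3) and (15) that the empirical laws of $\|y_{j_1(i)}-y_{j_2(i)}\|$ are tight.

Let $\nu_b$ be the image of $\eta_b$ under $j\mapsto y_j$. Translate $y$ so that both coordinates have median zero under $\nu_1$. By (P3), the fraction of rows with $y_{j_1(i)}^{(1)}\le0$ and $y^{(1)}_{j_2(i)}>t$ is at least $\frac12B_{1b}\,\nu_b(y^{(1)}>t)-o(1)$. The same holds in the other three directions, so each sequence $\nu_b$ is tight.

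Pass to a subsequence on which $\nu_b\to f_b$ weakly and $z_n\to z$. For now the $f_b$ are only probability measures. Apply (P3), colouring by finite partitions of the plane into continuity sets. The empirical law of $\big(a_i,(w_{im},y_{j_m(i)})_{m\le M}\big)$ converges to that of $\big(a,(W_m,y'_m)_{m\le M}\big)$, where the $y'_m$ are i.i.d. with law $g_a$ given $a$, independently of $W$. By (15), we may replace $y_{j_1(i)}$ by $y_i$.

*Repulsion.* For small $\varepsilon'$, apply (11) with $J=A\cap I_{\varepsilon'}$, with $\mathcal P$ the pairs sharing a centre, with $s_0$ fixed and with $s_1=n^{2/3-\varepsilon'}$. Here $s_1|\mathcal P|\le n^2$ and $s_1\delta^2\to0$. Thus
$$z\ge\pi\big(\tfrac23-\varepsilon'\big)\,\frac{s_0}\pi\iint e^{-s_0\|y-y'\|^2}g(dy)\,g(dy').$$
Let $s_0\to\infty$ and $\varepsilon'\to0$. By Plancherel's theorem $g\in L^2$, so $f$ is a profile, and
$$z\ge\tfrac{2\pi}3\|g\|_2^2>0. \tag{17}$$

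*Attraction.* By (12) and (13), the negative parts of the terms of $\mathcal L$ with $m\le M$ are uniformly integrable over the rows. By (1) and (7) as well, the negative parts with $m>M$ vanish as $n$ and then $M$ tend to infinity. The portmanteau theorem now gives
$$\liminf\mathcal L\ge\mathcal I(f)\sum_{m\ge2}\mathbb EW_m=(1-\omega)\mathcal I(f). \tag{18}$$

*Identification.* Given $x>0$, dilate $f'$ so that $\frac{2\pi}3\|g'\|_2^2=x$. By truncation, compactly supported profiles suffice to approach $\inf\mathcal E$. So (16) and (18) show that $\inf\mathcal E$ is finite and that
$$(1-\omega)\Big[\mathcal E(f)-\inf\mathcal E+\log\frac{3z}{2\pi\|g\|_2^2}\Big]\le(1-\omega)\log\frac zx+\log(1-z+x).$$
At $x=z$ the right side vanishes. By (17), $f$ therefore minimizes $\mathcal E$, and $z=\frac{2\pi}3\|g\|_2^2$. The right side must then be minimal at $x=z$, and differentiating gives $z=1-\omega$.

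Hence $\|g\|_2^2=3(1-\omega)/(2\pi)$. Dilating to unit norm turns $y=\delta Y$ into $Y/R_n$. Since the initial subsequence was arbitrary, (iii) follows. □

### 3.5. Geometry of the limit

**Theorem 2.** *Let $f$ minimize $\mathcal E$, with $\|g\|_2=1$, and put $U_b=\bar c_b^{-1}\sum_{b'}B_{bb'}\log\|\cdot\|^2*f_{b'}$.*

*(i) For some constants $\lambda_b$, we have $g=\max_b(\lambda_b-U_b)_+$. This function is continuous, and its support is compact and connected.*

*(ii) If $D_{ab}>0$ for all $a\ne b$, the territories $\Omega_b=\{f_b>0\}$ are disjoint up to null sets. A fraction $T_{ab}$ of class $a$ lies in $\Omega_b$. At almost every point of $\Omega_b$, the local proportion of class $a$ is the constant $c_aT_{ab}/\bar c_b$.*

*(iii) If $D=0$, then $g_a=g$ for all $a$. Up to translation, $g$ is proportional to the Bessel function $J_0(\sqrt{4\pi}\|y\|)$, cut off at its first zero.*

*Proof.* (i) Vary $f_b$ towards an arbitrary bounded, compactly supported density. This gives a constant $\lambda_b$ such that
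$$U_b+g\ge\lambda_b\ \text{ a.e.},\qquad\text{with equality a.e. on }\{f_b>0\}. \tag{19}$$
The formula for $g$ follows. Each $f_b$ lies in $L^2$ and has a finite logarithmic moment, since $\mathcal E(f)<\infty$. So $U_b$ is continuous and tends to infinity at infinity. Thus $g$ is continuous with compact support.

Suppose that the support is a disjoint union of nonempty compact sets $E_1,E_2$, where $E_2$ contains a point of maximal norm. That point lies in the unbounded component $O$ of $\mathbb R^2\setminus E_1$. So some $f_b$ is positive on a set $E\subset E_2\cap O$ of positive measure.

Translate all the mass on $E_1$ by a small vector $v$. Then $\|g\|_2$ is unchanged and $\mathcal I$ is harmonic in $v$. Being minimal at $v=0$, it is constant. So the translated profiles are minimizers too, and they satisfy (19).

Let $\Psi$ be the part of $U_b$ generated by the mass on $E_1$. Subtracting the two versions of (19) shows that $\Psi(y-v)-\Psi(y)$ is a.e. constant on $E$. Hence so is $\nabla\Psi$. The function $\partial_1\Psi-i\partial_2\Psi$ is holomorphic on $O$, so it is constant on $O$. But it is asymptotic at infinity to a nonzero multiple of $1/(y^{(1)}+iy^{(2)})$, a contradiction.

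(ii) Suppose that $b\ne b'$ and that $f_b$ and $f_{b'}$ are both bounded away from zero on a bounded set of positive measure. Take a bounded $\phi\ne0$ of mean zero carried by this set. Add $t\phi/\bar c_b$ to $f_b$ and subtract $t\phi/\bar c_{b'}$ from $f_{b'}$. This preserves $g$, and $\mathcal E$ becomes a quadratic in $t$ with leading coefficient
$$\Lambda(\phi,\phi)\sum_ac_a\big(T_{ab}/\bar c_b-T_{ab'}/\bar c_{b'}\big)^2 .$$
Here $\Lambda(\phi,\phi)=-\frac1{4\pi}\|\nabla(\log\|\cdot\|^2*\phi)\|_2^2<0$. The sum is positive, because the values of $T_{ab}/T_{ab'}$ at $a=b$ and $a=b'$ differ by the factor $e^{2D_{bb'}}$. This contradicts minimality at $t=0$. The other assertions follow from $g_a=\sum_bT_{ab}f_b$.

(iii) All rows of $T$ coincide, so $g_a=g$ and $\mathcal E=\Lambda(g,g)+\log\|g\|_2^2$. For a strictly radially decreasing kernel, symmetric decreasing rearrangement strictly increases the self-interaction of $g$, unless $g$ is a translate of its rearrangement [16, Thm. 3.9]. So $g$ is radially decreasing about some point. By (i), $\Delta g=-4\pi g$ in the disc $\{g>0\}$, which gives the formula. □

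In case (iii), which includes the scaling $\|\mu_a\|=O(1)$ of [3], the limit problem reduces to the known ground-state problem for the Keller–Segel energy with quadratic diffusion [17]. Segregation as in (ii) is familiar from two-species aggregation models [18].

### 3.6. The role of the normalization

The alternative considered in [3] is matrix normalization (MN), where $P_{ij}\propto\exp(-\theta\|x_i-x_j\|^2)$ is normalized over all pairs at once. For a comparison at equal perplexity, choose $\theta$ so that $P$ has entropy $\log(nK)$.

**Proposition 1.** *Under MN, every probability measure on $\{1,\dots,k\}\times\mathbb R^2$ with first marginal $c$ is the limit of the rescaled labelled empirical measures of some nearly optimal sequence.*

*Proof.* We have $P_{ij}\propto\exp\big(\lambda\sqrt L(\psi_i+s_{ij}+o(1))\big)$ for some $\lambda>0$, with $\psi_i+s_{ij}=O(\sqrt L)$ uniformly. The largest entry of $P$ is at least $1/(nK)$, and the smallest is at most $1/(n(n-1))$. So $\lambda\ge\lambda_0$ for a constant $\lambda_0\in(0,1)$.

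Fix $t\in(0,\sqrt6)$. By (4), at most $n^{2-t^2/3+o(1)}$ pairs have $s_{ij}>t\sqrt L$, and all scores are at most $(\sqrt6+o(1))\sqrt L$. In the other direction, $n^{1-t^2/6+o(1)}$ indices have $\psi_i>t\sqrt{L/6}$. Up to $o(1)$, the scores of row $i$ equal $\psi_j+\xi_j^T\xi_i/\|\xi_i\|$. Given $\xi_i$, these are i.i.d. with a law not depending on $\xi_i$, so $n^{1-t^2/6+o(1)}$ of them exceed $t\sqrt{L/2}$. Since $6^{-1/2}+2^{-1/2}>1.1$, the normalizing sum of $P$ is at least $n^{2-t^2/3+1.1\lambda t-o(1)}$.

Let $t_0=\lambda_0/10$, $\varepsilon=t_0/100$ and $J=\{i:\psi_i>\varepsilon\sqrt L\}$. Then $|J|=o(n)$. Among the pairs with $i\notin J$:

- those with $s_{ij}/\sqrt L\in(t,t+\varepsilon]$, for $t_0\le t<\sqrt6$, have mass at most $n^{-\lambda(0.1t-3\varepsilon)+o(1)}$;
- those with $s_{ij}\le t_0\sqrt L$ have mass at most $n^{t_0^2/3-\lambda(0.1t_0-2\varepsilon)+o(1)}$.

Finitely many such sets cover all these pairs. So $P$ gives mass at least $1-n^{-\gamma}$ to $J^2$.

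Take any nearly optimal $Y$ and put $d=n^2Z(Y)^{-1/2}\ge n$. Keep only the points of $J$. Narrow to width $d$ every wider empty horizontal or vertical strip between them. No distance increases, every altered distance remains at least $d$, and $J$ now fits in a square of side $nd$, which we centre at the origin.

Place each $i\notin J$ at $n^4d\,v_i$. Choose the $v_i$ of norm at most $n$, at distance at least $1/n$ from each other and from the origin, and such that the empirical law of $(a_i,v_i)$ tends to the prescribed measure.

The new embedding has $Z'\le(1+n^{-2})Z$. Hence $\log(1/Q'_{ij})\le\log(1/Q_{ij})+n^{-2}$ on $J^2$. Elsewhere $\log(1/Q'_{ij})\le CL$, while $\log(1/Q_{ij})\ge0$. The cost thus increases by at most $n^{-2}+CLn^{-\gamma}$. □

### 3.7. Mixtures of two classes

Let $k=2$ and $D=D_{12}>0$. By Theorem 2(ii), the best possible prediction of the label from the position in the limiting picture has accuracy $\sum_b\max_ac_aT_{ab}$.

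For $c_1=c_2$ and equal variances, this accuracy is
$$\frac1{1+e^{-D}},$$
whatever the perplexity. By (P3), it equals the accuracy of copying the label of one nearest neighbour. The misplaced points occur in constant proportion throughout the wrong territory, so distance from the border says nothing about their reliability. For $p$ proportional to $n$, spectral clustering of the same data has vanishing error [19].

For $c_1=c_2$ and $V=V_2-V_1$, the accuracy is
$$\frac12\Big(\frac1{1+e^{-D-V}}+\frac1{1+e^{-D+V}}\Big).$$
It tends to $1/2$ as $|V|\to\infty$. A relative difference in variance equal to a large multiple of $(p\log n)^{-1/2}$ thus nearly erases the classes, because the less noisy class supplies almost all the hubs.

For equal variances and $c_1>c_2$,
$$\bar c_1-c_1=c_1c_2e^{-D}\Big(\frac1{c_2+c_1e^{-D}}-\frac1{c_1+c_2e^{-D}}\Big)>0 .$$
The territory of the larger class therefore holds more than its share of the points. This is a counterpart, for noisy data, of the size bias observed in [3].

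## 4. CONCLUDING REMARKS

On a large dimensional Gaussian mixture, the t-SNE cost treats neighbours in two ways. The nearest neighbour determines where a point is drawn. The other neighbours only hold the stars together, through a logarithmic attraction. As a result, (i) the local groups in the plot are produced by the noise, (ii) the classes are displayed with one-nearest-neighbour accuracy, and (iii) the picture stays connected however high this limiting accuracy is.

These results concern nearly global optima, and we give no rates of convergence. It remains open whether gradient descent reaches such embeddings, whether the minimizer of $\mathcal E$ is unique up to symmetries when the classes are distinct, and what the limit becomes when the perplexity grows with $n$.
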